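# The optimal trade-off between size and integrality gap in the linear ordering problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard formulation of the linear ordering problem on $n$ vertices has $\Theta(n^3)$ transitivity constraints. We determine, up to a factor $n^{o(1)}$, how much of its strength must be given up in order to use fewer inequalities. We consider linear relaxations that do not depend on the weights and may use arbitrary additional variables and equations. Strength is measured by the integrality gap of the minimization (feedback arc set) form of the problem. For every fixed $2<\alpha\le 3$, the least gap attainable with $n^\alpha$ inequalities is $n^{(3-\alpha)/2+o(1)}$. A probabilistic construction with only $O(n^2\log n)$ inequalities has gap $n^{1/2+o(1)}$, whereas the Miller–Tucker–Zemlin constraints have gap $\Omega(n)$. On the other hand, gap $n^{o(1)}$ requires $n^{3-o(1)}$ inequalities.

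**Keywords:** Linear ordering problem; Transitivity constraints; Extended formulation; Integrality gap; Feedback arc set

## 1 Introduction

Let $V$ be a set of $n$ vertices and let $A$ be the set of all arcs $(u,v)$ with $u\ne v$. Given weights $w:A\to\mathbb R$, the *linear ordering problem* asks for an ordering of $V$ whose forward arcs have the largest total weight. It arises in rank aggregation and in the analysis of input-output tables, and it is NP-hard. Exact methods (see [10] for instance) usually start from the following model, in which $x_{uv}=1$ means that $u$ precedes $v$.

$$
\begin{aligned}
(P):\quad\text{maximize}\quad&\sum_{(u,v)\in A}w_{uv}x_{uv}\\
\text{subject to}\quad&x_{uv}+x_{vu}=1&&((u,v)\in A),\\
&x_{uv}+x_{vt}+x_{tu}\le 2&&(u,v,t\in V\text{ distinct}),\\
&x_{uv}\in\{0,1\}&&((u,v)\in A).
\end{aligned}
$$

The inequalities are the *transitivity constraints*, and their cubic number is the main obstacle to using $(P)$ on large instances.

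Sukegawa and Mizuno [16] asked which of them can be dropped. With $A^+=\{(u,v):w_{uv}\ge w_{vu}\}$, they showed that the constraints having no arc in $A^+$ are always redundant, and that further classes are redundant when $(V,A^+)$ has no long cycle. In general, their rule keeps at least half of the constraints. Another approach is to replace the transitivity constraints by $O(n^2)$ other ones, such as aggregated constraints [1] or the constraints

$$1+p_u-p_v\le n(1-x_{uv})\qquad((u,v)\in A)\tag{1}$$

of Miller, Tucker and Zemlin [12]. See [6] for a computational comparison of reformulations. The linear relaxation of (1) is very weak. To our knowledge, it was not known whether a nearly quadratic formulation can be polynomially stronger, or whether a substantially subcubic one can be about as strong as $(P)$.

In this paper, we answer both questions by determining the exponent of the whole trade-off. A loss of a factor $\rho$ in strength saves a factor of about $\rho^2$ in size, until the size is quadratic, and no linear formulation saves more.

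We use the model of approximate extended formulations [2, 18]. Our construction borrows routing through random intermediate points from [17], hashing by small moduli from [8], and the use of expanders with two-sided error from [3]. Our lower bound follows the general plan of lifting a signed measure [5, 9, 11]. Those results lose constant factors in the exponent, which we cannot afford here. The closest lower bound that we know is the recent $\Omega(n^3/\log^7n)$ bound of Pelleriti and Pokutta [14] for exact formulations of the spanning tree polytope. Like them, we choose a random solution after the formulation is fixed and take a union bound over its inequalities.

## 2 Size and gap of relaxations

A *relaxation* is a polytope $K\subseteq\{x\in[0,1]^A:x_{uv}+x_{vu}=1\}$ that contains every feasible solution of $(P)$. Its *size* is the least number of inequalities in a linear system, with any additional variables and equations, whose solution set projects onto $K$. Since $K$ has dimension $\binom n2$, its size is at least $\binom n2$.

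Put $\bar x_{uv}=1-x_{uv}$ and $\hat w_{uv}=\max\{w_{uv}-w_{vu},0\}$. The objective of $(P)$ equals $U-\hat w\cdot\bar x$, where $U$ is the optimal value when all transitivity constraints are dropped. Minimizing $\hat w\cdot\bar x$ is the minimum weight feedback arc set problem. The *gap* of $K$ is the least $\rho$ such that

$$\min\{\hat w\cdot\bar x:x\text{ feasible for }(P)\}\le\rho\,\min\{\hat w\cdot\bar x:x\in K\}\qquad\text{for all }w.$$

Thus a relaxation of gap $\rho$ always closes at least a $1/\rho$ fraction of the distance from $U$ to the optimal value.

For a function $f$ and a set $S$, we write $f(S)=\sum_{e\in S}f(e)$. We call $K$ *$\rho$-tight* if $\bar x(C)\ge1/\rho$ for every $x\in K$ and every directed cycle $C$. The 0-1 points of such a $K$ are exactly the linear orderings, so $K$ gives a correct mixed-integer formulation. The linear relaxation of $(P)$ is $1$-tight. In contrast, (1) allows $\bar x(C)=3/n$ on a triangle.

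Tightness and gap are almost the same. Taking $w=\mathbf 1_C$ shows that a relaxation of gap $\rho$ is $\rho$-tight. Conversely, if $\xi\ge0$ satisfies $\xi(C)\ge1$ for all directed cycles, then some feedback arc set has weight $O(\log n\log\log n)\,\hat w\cdot\xi$ [15, 7]. Hence a $\rho$-tight relaxation has gap $O(\rho\log n\log\log n)$.

Our first result is a construction.

**Theorem 1.** *For every $1\le\rho\le n$, there is a $\rho$-tight relaxation of size $O(n^2\log n+n^3\rho^{-2}\log^{19}n)$.*

The numbers of variables and of independent equations obey the same bound. Our second result shows that the construction is nearly optimal, even if only cycles of bounded length are considered.

**Theorem 2.** *For every $\varepsilon>0$, there are integers $\ell$ and $n_0$ with the following property. Let $n\ge n_0$ and $1\le\rho\le\sqrt n$. If a relaxation satisfies $\bar x(C)\ge1/\rho$ for all directed cycles $C$ of length $\ell$, then its size is at least $n^{3-\varepsilon}/\rho^2$.*

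**Corollary 1.** *For every fixed $2<\alpha\le3$, the least gap of a relaxation of size at most $n^\alpha$ is $n^{(3-\alpha)/2+o(1)}$. Gap $n^{1/2+o(1)}$ is attained with size $O(n^2\log n)$, and no relaxation of size $n^{2+o(1)}$ has a smaller exponent. Gap $n^{o(1)}$ requires size $n^{3-o(1)}$.*

*Proof.* Apply Theorem 1 with $\rho=n^{(3-\alpha)/2}\log^{10}n$ and with $\rho=\sqrt n\log^9n$. The lower bounds follow from Theorem 2, since $\varepsilon$ is arbitrary. □

**Remark 1.** Knowing $A^+$ in advance, as in [16], does not help in the worst case. The proof of Theorem 2 uses only cycles that pass through disjoint sets $V_1,\dots,V_\ell$ in this order. Fix a tournament $T$ containing all these cycles. The weights $\mathbf 1_C+\eta\mathbf 1_T$ have $A^+=T$ for every $\eta>0$. Letting $\eta\to0$, we see that the size bound holds for every relaxation that has gap at most $\rho$ on the instances with $A^+=T$.

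## 3 Proofs

Throughout, $n$ is sufficiently large and $[k]=\{1,\dots,k\}$. The two proofs are independent, and some letters are reused.

### Lemmas for Theorem 1

Cut an ordering into intervals of $\Delta$ vertices. Constraints like (1) can detect cycles that leave an interval, and fewer than $n\Delta$ forward arcs lie inside intervals. The following lemmas let us treat these arcs at a cost close to their number, although we do not know in advance which arcs they are.

Let $m=\lceil\log_2n\rceil$ and fix $\Delta\in[n]$. Identify the vertices with distinct words in $\{0,1\}^m$, and the arcs with distinct integers in $[n^2]$. A *scheme* assigns to each arc $e=(u,v)$ a word $\sigma(e)\in\{0,1\}^m$ and a label in $[\Delta]$. The *route* of $e$ is the concatenation $u\,\sigma(e)\,v$. For $0\le i\le2m$, an *$i$-cell* consists of all arcs that have a given label and given bits in positions $i+1,\dots,i+m$ of the route. A set $H\subseteq A$ is *light* if each cell contains at most $m$ arcs of $H$.

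Let $\mathcal R$ be the family of nonempty sets $Q\cap Q'\cap Z$, where $Q$ is an $(i-1)$-cell, $Q'$ is an $i$-cell, $i\in[2m]$, and $Z$ is a residue class with modulus at most $m^6$. The set $Q\cap Q'$ is specified by a label and $m+1$ bits, so

$$|\mathcal R|=O(n\Delta m^{13}).$$

Let $\operatorname{cone}(\mathcal R)\subseteq\mathbb R^A$ consist of the nonnegative combinations of the functions $\mathbf 1_R$ with $R\in\mathcal R$. Membership in it is expressed by $|\mathcal R|$ nonnegative variables and equations.

**Lemma 1.** *If $H$ is light, then there is $\lambda\in\operatorname{cone}(\mathcal R)$ with $\lambda\le2m(1-\mathbf 1_H)$ and the following property. Whenever $f,g:V\to[0,1]$ satisfy $f(u)\le g(v)$ for all $(u,v)\in H$, the function $(u,v)\mapsto\lambda(u,v)+g(v)-f(u)$ belongs to $\operatorname{cone}(\mathcal R)$.*

*Proof.* In any cell, the product of the pairwise differences of the arcs of $H$ is less than $2^{m^3}$ in absolute value. Since $\operatorname{lcm}(1,\dots,t)\ge2^t$ for $t\ge7$ [13], some modulus at most $m^3$ divides none of these differences. Split the cell into residue classes for this modulus. Doing so for all $i$-cells gives a partition $\mathcal P_i$ of $A$ in which each part contains at most one arc of $H$.

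Every part of the common refinement of $\mathcal P_{i-1}$ and $\mathcal P_i$ belongs to $\mathcal R$. Let $\lambda^{(i)}$ be the indicator of the union of those parts that miss $H$, and put $\lambda=\sum_{i=1}^{2m}\lambda^{(i)}$.

Given $f$ and $g$, put $F_0(u,v)=f(u)$ and $F_{2m}(u,v)=g(v)$. For $0<i<2m$, let $F_i$ equal $f(u')$ on a part of $\mathcal P_i$ that contains an arc $(u',v')\in H$, and $0$ on the other parts. Every $F_i$, including $F_0$ and $F_{2m}$, is constant on the parts of $\mathcal P_i$. Hence $F_i-F_{i-1}$ is constant on the parts of the common refinement. It is nonnegative on the parts meeting $H$ and at least $-1$ on the others. Therefore $\lambda^{(i)}+F_i-F_{i-1}\in\operatorname{cone}(\mathcal R)$, and we sum over $i$. □

Say that $H\subseteq A$ is *sparse* if its in-degrees and out-degrees are at most $\Delta$. Put $B=9m^2$.

**Lemma 2.** *For every $N\le n^2$, there are $N$ schemes with the following property. Every sparse $H$ has subsets $H_1,\dots,H_N$ such that $H_j$ is light for scheme $j$, and each arc of $H$ is missing from at most $B$ of these subsets.*

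*Proof.* Choose all words $\sigma(e)$ and labels uniformly and independently. Fix a sparse $H$ with $a\ge1$ arcs and an index $i$. For an $i$-cell $Q$ of one of the schemes, let $X_Q=|Q\cap H|$.

If $i\le m$, the cell prescribes $m-i$ bits of the tail. So at most $2^i\Delta$ arcs of $H$ can fall into it, each with probability $2^{-i}/\Delta$. The case $i\ge m$ is symmetric, and thus $\mathbb E X_Q\le1$. For distinct $i$-cells, a union bound over disjoint sets of (arc, scheme) pairs gives

$$\Pr[X_Q\ge t_Q\text{ for all these }Q]\le\prod_Q\frac1{t_Q!}.$$

Let $X$ be the sum of those $X_Q$ that exceed $m$, over the at most $2n^4$ $i$-cells of all schemes. Then

$$\mathbb E\,2^X\le\Big(1+\sum_{t>m}\frac{2^t}{t!}\Big)^{2n^4}\le2,$$

so $\Pr[X\ge3ma]\le2n^{-3a}$. There are at most $n^{2a}$ choices of $H$ and at most $3m$ choices of $i$. Hence we can fix schemes for which $X<3ma$ for all $a$, $H$ and $i$.

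Consequently, every nonempty sparse $H$ has an arc $e$ such that, in all but at most $B$ schemes, every cell containing $e$ has at most $m$ arcs of $H$. Construct the subsets for $H\setminus\{e\}$ by induction, and add $e$ to $H_j$ for these schemes. The subsets remain light. □

**Lemma 3.** *Let $d=32mB$, $k\in[\Delta]$, $N=256dk$ and $N'=\lceil\Delta/k\rceil$. There are sets $\Gamma(v)\subseteq[N]\times[N']$ $(v\in V)$, each of size at most $d$, with the following properties.*

*(a) If $|Y|\le\Delta$, there are pairwise disjoint subsets $\Gamma'(v)\subseteq\Gamma(v)$ $(v\in Y)$ of size $d/2$.*

*(b) If $|Y|=k$, the elements of $\bigcup_{v\in Y}\Gamma(v)$ have at least $3dk/4$ distinct first coordinates.*

*Proof.* Form each $\Gamma(v)$ by $d$ independent uniform draws. If $|Y|=a\le\Delta$, each of the $da$ draws for $Y$ repeats an earlier one with conditional probability at most $1/256$. The probability of at least $da/4$ repetitions is therefore at most $2^{da}256^{-da/4}=2^{-da}$. The same bound holds for first coordinates when $a=k$. Since $2\sum_{a\ge1}n^a2^{-da}<1$, we can avoid all these events. This gives (b), and (a) follows from Hall's theorem. □

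### Proof of Theorem 1

If $\rho<8192m$, use the linear relaxation of $(P)$. Otherwise, put $\Delta=\lceil8192mn/\rho\rceil$ and $q=\lceil n/\Delta\rceil$, so that $4096mq\le\rho$. We impose $0\le x\le1$, the equations of $(P)$, the constraints (1), and

$$z_{uv}+b_u-b_v\le q\,\bar x_{uv}\qquad((u,v)\in A),\tag{2}$$

where $p$, $b$ and $z$ are new variables.

For each power of two $k\le\Delta$, we add a separate block of variables and constraints. Take $d,N,N',\Gamma$ from Lemma 3. Take $N$ schemes from Lemma 2, with families $\mathcal R_1,\dots,\mathcal R_N$. The block has variables $\lambda_j\in\operatorname{cone}(\mathcal R_j)$ for $j\in[N]$, and $f_\kappa\in\mathbb R^V$ and $a_\kappa\in[0,1]^V$ for $\kappa\in[N]\times[N']$. Its constraints are

$$\sum_{j=1}^N\lambda_j(e)\le2m(Nz_e+B)\qquad(e\in A),\tag{3}$$

$$\big[(u,v)\mapsto\lambda_j(u,v)+f_\kappa(v)-a_\kappa(v)-f_\kappa(u)\big]\in\operatorname{cone}(\mathcal R_j)\qquad(\kappa=(j,j')),\tag{4}$$

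$$\sum_{\kappa\in\Gamma(v)}a_\kappa(v)\ge d/2\qquad(v\in V).\tag{5}$$

Let $K$ be the projection onto $x$. Since $NN'=O(\Delta m^3)$, each block has $O(n^2+n\Delta^2m^{16})$ inequalities and variables. There are $O(m)$ blocks, which gives the stated size.

*Every ordering belongs to $K$.* Let $p_v$ be the position of $v$, and let $b_v=\lceil p_v/\Delta\rceil$ be the index of its interval. Let $H$ be the set of forward arcs inside intervals, and put $z=1-\mathbf 1_H$. Then (1) and (2) hold, and $H$ is sparse. In each block, take $H_1,\dots,H_N$ from Lemma 2, and take $\lambda_j$ from Lemma 1 applied to $H_j$. The left side of (3) is at most $2mB$ on $H$ and at most $2mN$ elsewhere, so (3) holds.

Apply Lemma 3(a) to each interval. Put $a_\kappa(v)=1$ if $\kappa\in\Gamma'(v)$, and $a_\kappa(v)=0$ otherwise. This gives (5). For each $\kappa$, an interval has at most one vertex with $a_\kappa=1$. Let $f_\kappa$ be $1$ at that vertex and at the later vertices of its interval, and $0$ elsewhere. Then $f_\kappa$ and $g_\kappa=f_\kappa-a_\kappa$ take values in $\{0,1\}$, and $f_\kappa(u)\le g_\kappa(v)$ for $(u,v)\in H$. Hence (4) follows from Lemma 1.

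*$K$ is $\rho$-tight.* Take any solution of the system and any directed cycle $C$. Summing (1) and (2) along $C$ gives

$$\bar x(C)\ge|C|/n,\qquad\bar x(C)\ge z(C)/q.$$

The first inequality suffices if $|C|>\Delta$. Otherwise, consider the block with $k\le|C|<2k$, and let $Y$ consist of $k$ vertices of $C$. Summing the nonnegative function in (4) along $C$ gives

$$\lambda_j(C)\ge a_\kappa(v)\qquad(v\in Y,\ \kappa=(j,j')).$$

There are at most $dk$ pairs $(v,\kappa)$ with $v\in Y$ and $\kappa\in\Gamma(v)$. By (5), their values $a_\kappa(v)$ add up to at least $dk/2$. Keep one pair for each first coordinate of $\kappa$ that occurs. By Lemma 3(b), at most $dk/4$ pairs are discarded, each of value at most $1$. Since all $\lambda_j$ are nonnegative, (3) yields

$$\frac{dk}4\le\sum_j\lambda_j(C)\le2mNz(C)+4mBk=2mNz(C)+\frac{dk}8.$$

Thus $z(C)\ge1/(4096m)$ and $\bar x(C)\ge1/\rho$. □

### Lemmas for Theorem 2

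We construct a signed measure on the positions of the vertices of a cycle, under which the cycle has almost no backward arc. Its marginals on two vertices are nonnegative, and they remain so when a little is known about the other vertices. We then show that a small formulation cannot tell it from a true measure.

Let $W$ be a signed measure on a finite set of strings $y$, and put $\|W\|=\sum_y|W(y)|$. For an event $E$ and a set $J$ of coordinates, define

$$\|W\|_{E,J}=\sum_c\big|W(E\cap\{y_J=c\})\big|.$$

This quantity is subadditive in $W$ and over disjoint events. The next lemma is a quantitative relative of the designs of Buss and Pitassi [4] for the induction principle.

**Lemma 4.** *For each integer $h\ge0$, there is $\Lambda\ge1$ with the following property. Let $m=2^{h+1}$, $0<p\le1/2$ and $M=(1+\Lambda)/p$. There is a signed measure $D$ on the strings $\omega\in\{0,1\}^m$ with $\omega_1=1$ and $\omega_m=0$, having total mass $1$ and $\|D\|\le\Lambda$, such that for all $J$:*

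*(a) $\|D\|_{E,J}\le M^{|J|}D(E)$ if $E$ prescribes one bit;*

*(b) $\|D\|_{E,J}\le3M^{|J|}D(E)$ if $E=\{\omega_i=1,\ \omega_k=0\}$ with $i<k$;*

*(c) $D(\omega_i=1,\ \omega_{i+1}=0)\le p^h$ for all $i<m$.*

*Proof.* Note that (a) and (b) imply $D(E)\ge0$. For $h=0$, take the point mass at $10$ and $\Lambda=1$. Given $D'$ and $\Lambda'$ for $h-1$, put $\Lambda=2\Lambda'+\Lambda'^2$ and

$$D=(1-p)\,[\mathbf 1]\otimes D'+(1-p)\,D'\otimes[\mathbf 0]-(1-2p)\,D'\otimes D',$$

where $[\mathbf 1]$ and $[\mathbf 0]$ are the point masses at the constant strings. The claims on support, mass and norm are immediate. Let $J_1$ and $J_2$ be the parts of $J$ in the two halves.

Suppose that $E$ concerns only the first half. Write $D=(1-p)[\mathbf 1]\otimes D'+D'\otimes D''$, where $D''$ has mass $p$ and $\|D''\|\le1+\Lambda=pM$. Treating $J_2=\emptyset$ and $J_2\ne\emptyset$ separately, we get

$$D(E)=(1-p)[\mathbf 1](E)+pD'(E),\qquad\|D\|_{E,J}\le M^{|J_2|}\big((1-p)[\mathbf 1](E)+p\|D'\|_{E,J_1}\big).$$

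So (a), (b) and (c) follow by induction. The second half is symmetric.

It remains to treat (b) and (c) when the two bits lie in different halves. Let $a$ and $a'$ be the $D'$-measures of the two one-bit events. By (a), they lie in $[0,1]$. Hence

$$D(E)=(1-p)(a+a')-(1-2p)aa'\ge\frac{a+a'}2,\qquad\|D\|_{E,J}\le M^{|J|}(a+a'+aa')\le3M^{|J|}D(E).$$

If the two bits are adjacent, then $a=a'=0$, which gives (c). □

Identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. For $y\in\mathbb Z_q^\ell$, put

$$b(y)=|\{i<\ell:y_{i+1}<y_i\}|+\mathbf 1[y_1\le y_\ell].$$

If $y_1\ne y_\ell$, then $b(y)=\frac1q\sum_{i=1}^{\ell}\big((y_{i+1}-y_i)\bmod q\big)$, where $y_{\ell+1}=y_1$.

**Lemma 5.** *Fix $0<\gamma<1/10$. There are constants $\ell\ge3$ and $c_0$ such that, for large $n$ and $1\le\rho\le\sqrt n$, there are $q\le c_0\rho n^\gamma$ and a signed measure $W$ on $\mathbb Z_q^\ell$ with the following properties.*

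*(a) $W$ is invariant under adding the same element to all coordinates. Its total mass is at least $1$, and $\|W\|\le c_0$.*

*(b) $\sum_yW(y)b(y)\le1/(2\rho)$.*

*(c) If $E$ prescribes at most two coordinates, then $W(E)\ge0$ and $\|W\|_{E,J}\le(c_0n^\gamma)^{|J|}W(E)$ for all $J$.*

*Proof.* Take $D,m,\Lambda,M$ from Lemma 4 with $h=\lceil1/\gamma\rceil$ and $p=n^{-\gamma}$. Choose a constant integer $R$ so large that

$$\theta:=2\Lambda m/R\le\min\{1/2,\ R^{-1/(1+\gamma)}\}.$$

Let $g$ be the least integer with $\theta^g\le1/(4\rho)$, and put $q=R^{g+1}$. Then $q\le R^2(4\rho)^{1+\gamma}=O(\rho n^\gamma)$. Put $\ell=Rm$, and divide the coordinates into $R$ consecutive blocks of length $m$.

For $0\le j\le g$ and $r\in[R]$, define $W_{j,r}$ as the image of a product measure. Block $r$ is *special* and carries bits $\omega$ with measure $D$. Each other block is *ordinary* and carries a uniformly random string $0^a1^{m-a}$ with $1\le a<m$. The value $y_1$ is uniform in $\mathbb Z_q$, and

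$$
y_{i+1}-y_i=\begin{cases}R^j(\omega_{i+1}-\omega_i)&\text{inside an ordinary block},\\ R^{j+1}(\omega_{i+1}-\omega_i)&\text{inside the special block},\\ 0&\text{between blocks}.\end{cases}
$$

It follows that $y_1-y_\ell=R^j\not\equiv0\pmod q$. Define

$$W=\frac1R\sum_{j=0}^g\sum_{r=1}^R\theta^jW_{j,r}.$$

Property (a) is clear. If $j<g$, the $\ell$ cyclic increments are less than $q$ in absolute value and sum to zero as integers. So $b(y)$ is the number of occurrences of $10$ in the special block. If $j=g$, the special increments vanish modulo $q$, and $b(y)=1$. By Lemma 4(c),

$$\sum_yW(y)b(y)\le2mp^h+\theta^g\le\frac{2m}n+\frac1{4\rho}\le\frac1{2\rho}.$$

By subadditivity, it suffices to prove (c) when $E$ prescribes exactly two coordinates $i<k$. Let $\delta$ be the prescribed value of $y_k-y_i$. Fix $j$, $r$, $y_1$ and the ordinary strings. Then the coordinates outside block $r$ are fixed, and each coordinate inside it is a function of its own bit. So $E$ becomes an event that is empty or prescribes zero, one or two special bits.

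Call the case *exceptional* if two bits are prescribed and $(\omega_i,\omega_k)\ne(1,0)$. Lemma 4(a) and (b) cover all other cases, since the sure event is a disjoint union of two one-bit events. Split the restriction of $W$ to $E$ as $W'+W''$, where $W''$ collects the exceptional cases. Each other case contributes a nonnegative amount to $W'(E)$, and

$$\|W'\|_{E,J}\le3M^{|J|}W'(E).$$

We claim that $\|W''\|\le W'(E)/2$. Suppose that $W''\ne0$. Then $i$ and $k$ lie in one block, and only that block, taken as the special one with $j<g$, contributes to $W''$. Once all bits are fixed, at most one value of $y_1$ gives $E$. So level $j$ contributes at most $\theta^j\Lambda/(Rq)$ to $\|W''\|$. There are two possibilities.

- The bits are $(0,1)$. Then $\delta=R^{j+1}$ for a unique $j<g$, and $\|W''\|\le\theta^j\Lambda/(Rq)$. At level $j+1$, the $R-1$ other choices of the special block give $W'(E)\ge\frac{(R-1)\theta^{j+1}}{(m-1)Rq}$.
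- The bits are equal. Then $\delta=0$ and $\|W''\|\le2\Lambda/(Rq)$. By the support of $D$, the coordinates $i$ and $k$ are not the two ends of their block. So at level $0$, the other choices of the special block give $W'(E)\ge\frac{R-1}{(m-1)Rq}$.

Since $(R-1)/(m-1)\ge R/m=2\Lambda/\theta\ge4\Lambda$, the claim holds in both cases. Therefore $W(E)\ge W'(E)/2\ge0$ and $\|W\|_{E,J}\le7M^{|J|}W(E)$. As $M=O(n^\gamma)$, this proves (c). □

Fix $\gamma,\ell,q,W$ as in Lemma 5. Choose disjoint sets $V_1,\dots,V_\ell\subseteq V$ of size $\nu=\lfloor n/\ell\rfloor$. Regard each $C=(v_1,\dots,v_\ell)$ in $\Omega=V_1\times\dots\times V_\ell$ as a directed cycle. A *seed* $\sigma$ prescribes the vertices in some $|\sigma|$ coordinates, and $\Omega_\sigma$ is the set of cycles that agree with it. Put

$$L=n^{4\gamma},\qquad\tau_0=2q^2L^3\nu^{\ell-3},\qquad\tau_j=\tau_0\,q\,(qL)^{-j}\quad(j\ge1).$$

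Since $qL\le\nu$, we have

$$|\Omega_\sigma|<\tau_{|\sigma|}\qquad\text{whenever }|\sigma|\ge3.\tag{6}$$

A function $\psi\ge0$ on $\Omega$ is *spread* if there is a seed $\sigma$ with $|\sigma|\le2$ such that $\psi$ is supported on $\Omega_\sigma$, $\psi(\Omega)\ge\tau_{|\sigma|}/(4\ell^2)$, and $\psi(\Omega_{\sigma'})\le2\tau_{|\sigma'|}$ for every proper extension $\sigma'$ of $\sigma$.

Let $\chi:V\to\mathbb Z_q$ be a uniformly random coloring, and write $\chi(C)=(\chi(v_1),\dots,\chi(v_\ell))$.

**Lemma 6.** *For every constant $c_1$, all large $n$ and every spread $\psi$, we have $\sum_C\psi(C)W(\chi(C))\ge0$ with probability at least $1-n^{-c_1}$.*

*Proof.* Normalize $\psi$ to a probability distribution. Let $I$ be the set of coordinates of its seed $\sigma$. Put $\iota=1$ if $I=\emptyset$, and $\iota=0$ otherwise. For nonempty $J'\subseteq[\ell]\setminus I$, a cycle drawn from $\psi$ has any given vertices on $J'$ with probability

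$$O\big(q^{\iota}(qL)^{-|J'|}\big).\tag{7}$$

Let $t$ be uniform in $\mathbb Z_q$ if $\iota=1$, and let $t=0$ otherwise. Define

$$\xi(v,c)=q\,\mathbf 1[\chi(v)=c]-1,\qquad\eta_J(c)=\mathbb E_{C\sim\psi,\,t}\prod_{i\in J}\xi(v_i,c_i+t)\quad(c\in\mathbb Z_q^J).$$

Let $E=\{y_I=\chi(\sigma)\}$. Using the invariance of $W$ and expanding $\prod_{i\notin I}(1+\xi(v_i,y_i+t))$, we obtain

$$q^{\ell-|I|}\,\mathbb E_{C\sim\psi}W(\chi(C))=W(E)+\sum_{\emptyset\ne J\subseteq[\ell]\setminus I}\ \sum_cW(E\cap\{y_J=c\})\,\eta_J(c).\tag{8}$$

Fix $J\ne\emptyset$, $c$ and a constant integer $k$. Expand $\mathbb E_\chi\,\eta_J(c)^{2k}$ using independent copies $(C^a,t^a)$ for $a\in[2k]$. Let $J_a$ be the set of $i\in J$ for which $v_i^a$ occurs in an earlier copy. If some $v_i^a$ with $i\in J$ occurs only once, the expectation over $\chi$ vanishes. So only cycles with $\sum_a|J_a|\ge k|J|$ contribute.

Fix such cycles, and expose $t^a$ and the colors of the new vertices of $C^a$ for $a=1,\dots,2k$ in turn. We always have $|\xi|\le q$. Moreover, $\mathbb E|\xi(v,c_i+t^a)|\le2$ if either $\chi(v)$ or $t^a$ is fresh and uniform. Hence the absolute value of the product for copy $a$ has conditional expectation $O(1)$ if $J_a=\emptyset$, and $O(q^{|J_a|-\iota})$ otherwise.

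On the other hand, given the earlier cycles, (7) shows that a given nonempty set $J_a$ arises with probability $O(q^{\iota}(qL)^{-|J_a|})$. The powers of $q$ cancel, and there are $O(1)$ sequences $(J_a)$. Therefore

$$\mathbb E_\chi\,\eta_J(c)^{2k}=O(L^{-k|J|}).$$

By Markov's inequality, $|\eta_J(c)|>L^{-|J|/3}$ with probability $O(L^{-k/3})$. For a large constant $k$, with probability at least $1-n^{-c_1}$ this happens for none of the at most $(2q)^\ell$ pairs $(J,c)$. By Lemma 5(c), the right side of (8) is then at least

$$W(E)\Big(1-\sum_{J\ne\emptyset}(c_0n^{-\gamma/3})^{|J|}\Big)\ge0.\qquad\square$$

The last lemma decomposes many sets simultaneously into spread functions. It is important that no remainder is left, because a remainder would cost a further factor $\rho$.

**Lemma 7.** *Let $\mathcal S$ be a family of subsets of $\Omega$ with $|\mathcal S|\tau_0\le|\Omega|$. There is a nonempty $\Omega'\subseteq\Omega$ with the following property. For every $S\in\mathcal S$, every function with values in $[1/2,1]$ on $S\cap\Omega'$ and value $0$ elsewhere is a sum of $O(n^\ell)$ spread functions.*

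*Proof.* A *piece* with seed $\sigma$ is a set $Q\subseteq\Omega_\sigma$ such that $|Q|\ge\tau_{|\sigma|}$, and $|Q\cap\Omega_{\sigma'}|<\tau_{|\sigma'|}$ for all proper extensions $\sigma'$. By (6), its seed has size at most $2$. If a set $Z$ contains no piece, then

$$|Z\cap\Omega_\sigma|<\tau_{|\sigma|}\qquad\text{for every seed }\sigma,\tag{9}$$

since a maximal seed violating (9) would give a piece.

Start with $\Omega'=\Omega$. While some $S\in\mathcal S$ and $C\in S\cap\Omega'$ are such that $C$ lies in no piece contained in $S\cap\Omega'$, delete $C$ from $\Omega'$ and charge it to $S$. The set charged to $S$ contains no piece, because the first deleted element of such a piece could not have been charged to $S$. By (9), this set has fewer than $\tau_0$ elements. So the final $\Omega'$ is nonempty.

Let $S'=S\cap\Omega'$, and let $\phi$ be a function as in the statement. For each $\sigma$ that is the seed of some piece in $S'$, fix one such piece $Q_\sigma$. A cycle agrees with at most $\ell^2$ seeds of size at most $2$. Hence

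$$\phi'=\phi-\frac1{4\ell^2}\sum_\sigma\mathbf 1_{Q_\sigma}$$

takes values in $[1/4,1]$ on $S'$.

Choose a maximal family of disjoint pieces $Q\subseteq S'$. Each $\phi'\mathbf 1_Q$ is spread, and the uncovered set $Z\subseteq S'$ satisfies (9). Every element of $Z$ lies in some piece in $S'$. So we can partition $Z$ into sets $Z_\sigma\subseteq\Omega_\sigma$, indexed by the seeds for which $Q_\sigma$ is defined. By (9), each function $\frac1{4\ell^2}\mathbf 1_{Q_\sigma}+\phi'\mathbf 1_{Z_\sigma}$ is spread. These two kinds of functions add up to $\phi$. □

### Proof of Theorem 2

Choose $0<\gamma<1/10$ with $15\gamma\le\varepsilon$, and use the objects above. Suppose that a relaxation of size $s\le n^{3-15\gamma}/\rho^2$ satisfies $\bar x(C)\ge1/\rho$ for all $C\in\Omega$.

Given $\chi$, order $V_1\cup\dots\cup V_\ell$ by color, breaking ties by the index of $V_i$ and then arbitrarily. Put the remaining vertices last. For this ordering, $\bar x(C)=b(\chi(C))$. Extend the ordering to a solution of the linear system. Let $\alpha_1(\chi),\dots,\alpha_s(\chi)\ge0$ be the slacks of the inequalities, and put $\alpha_0=1$. As in [18], Farkas' lemma gives multipliers $\beta_r(C)\ge0$ with

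$$b(\chi(C))-\frac1\rho=\sum_{r=0}^s\alpha_r(\chi)\beta_r(C)\qquad\text{for all }\chi\text{ and }C\in\Omega.\tag{10}$$

Discard the terms with $\beta_r\equiv0$, and rescale the others so that $\max_C\beta_r(C)=1$. Then $\alpha_r\le\ell$.

Let $\mathcal S$ consist of the sets $\{C:2^{-i-1}<\beta_r(C)\le2^{-i}\}$ for all $r$ and all integers $0\le i\le(\ell+5)\log_2n$. Since $\tau_0=O(\rho^2n^{14\gamma}\nu^{\ell-3})$, we have $|\mathcal S|\tau_0=o(\nu^\ell)$. Take $\Omega'$ from Lemma 7. Each $\beta_r\mathbf 1_{\Omega'}$ is then a nonnegative combination of polynomially many spread functions, plus a function with values in $[0,n^{-\ell-5}]$. None of these objects depends on $\chi$.

Consider the random variable

$$X=\frac1{|\Omega'|}\sum_{C\in\Omega'}W(\chi(C))\Big(b(\chi(C))-\frac1\rho\Big).$$

For each $C$, the vector $\chi(C)$ is uniform in $\mathbb Z_q^\ell$. So Lemma 5(a) and (b) give

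$$\mathbb EX\le-\frac1{2\rho q^\ell}\le-\frac12n^{-\ell-1}.$$

By Lemma 6 and a union bound, with probability at least $1-n^{-\ell-2}$ all the spread functions $\psi$ above satisfy $\sum_C\psi(C)W(\chi(C))\ge0$. In this event, (10) gives

$$X\ge-(s+1)\,\ell\,\|W\|\,n^{-\ell-5}=-O(n^{-\ell-2}).$$

In all cases $|X|\le\ell\|W\|=O(1)$. Hence $\mathbb EX\ge-O(n^{-\ell-2})$, which is a contradiction for large $n$. □

## 4 Conclusion

We have determined, up to a factor $n^{o(1)}$, the number of inequalities needed to replace the transitivity constraints with a given loss in the linear programming bound. For a loss of a factor $\rho\le\sqrt n$ in the minimization form, this number is $n^{3\pm o(1)}/\rho^2$. The cubic size of $(P)$ is thus essentially necessary for its strength, while the constraints (1) are far from the best of nearly quadratic size.

The construction is asymptotic. It uses random choices and large powers of $\log n$, and its size does not count nonzero coefficients. An explicit and practical version would be of interest.

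The lower bound covers relaxations that depend at most on $A^+$. It does not cover constraints selected from the numerical weights, as in cutting plane methods. It also leaves open the observation in [16] that a much smaller class of transitivity constraints often suffices on benchmark instances. Finally, the length $\ell$ in Theorem 2 grows as $\varepsilon$ decreases, and we do not know whether the same exponent holds when only the inequalities $\bar x(C)\ge1/\rho$ for triangles are required.
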